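\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wt}{\widetilde}

\title{Superlinear Bounds in the Integrated Transportation Distance for Convex
Dynamic Risk Evaluation in Markov Systems with Smooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Ruszczy\'nski bounded the error of approximate risk evaluation in a Markov system by a weighted sum of the integrated transportation distances $\Delta_t$ of order $p$ between the true and the approximate kernels. We show that the error is of higher order for kernels obtained by nearest-point projection, which include the minimizers of their distance. We assume that the state space is $n$-dimensional, the transition densities have moments and Fisher information of sufficiently high order, the value functions are Lipschitz and semiconvex, and the risk mappings are law-invariant, monotone, convex, and Lipschitz in $\Lc_s$. For arbitrary finite support sets and $s\le p$, the distance $\Delta_t$ may be replaced by a multiple of $\Delta_t^{2p/(p+s)}$. For optimal sets, it may be replaced by a multiple of $\Delta_t^\beta$, for any $\beta\in[1,2]$ with $\beta<(n+p)/s$. The exponents $2p/(p+s)$ and $\min\{2,(n+p)/s\}$ cannot be exceeded. For contractive systems with additive Gaussian noise, translation-equivariant mappings, constants uniform in time, and optimal sets with $p=2$, we also remove the exponential dependence on the horizon $T$. The error of the nested Average Value at Risk with $M$ points per stage is then $O(T^2M^{-2/n})$.
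\end{abstract}

\section{Introduction}

Let a Markov chain start from a given state $x_0$ and move according to stochastic kernels $Q_t$:
\begin{equation}\label{forward}
X_{t+1}\sim Q_t(X_t),\qquad t=0,\dots,T-1.
\end{equation}
Given costs $c_t$ and transition risk mappings $\sigma_t$, its risk is computed from $v_T=c_T$ by the recursion
\begin{equation}\label{backward}
v_t(x)=c_t(x)+\sigma_t\big(x,Q_t(x),v_{t+1}\big),\qquad t=T-1,\dots,0.
\end{equation}
The choice $\sigma_t(x,\mu,v)=\Eb_\mu[v]$ gives the expected cost, and $\sigma_t(x,\mu,v)=\max\{r_t(x),\Eb_\mu[v]\}$ gives optimal stopping. Our main interest is in risk-averse mappings, such as the Average Value at Risk and the mean--semideviation, which depend on the whole distribution of $v$.

Lin and Ruszczy\'nski \cite{LR} solve \eqref{backward} with finitely supported kernels $\wt Q_t$ in place of $Q_t$, and obtain functions $\wt v_t$. They measure the quality of $\wt Q_t$ by the integrated transportation distance $\Delta_t$ of order $p$, recalled in \S\ref{s:nearest}. Their main result \cite[Thm.~4.1]{LR} assumes that $\sigma_t(x,\cdot,v_{t+1})$ is $L_t$-Lipschitz in the Wasserstein distance $W_p$, and that $\sigma_t(x,\wt Q_t(x),\cdot)$ is $K_t$-Lipschitz in $\Lc_p(\wt Q_t(x))$. With $\wt\lambda_t$ denoting the marginals of the approximate chain, it states that
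\begin{equation}\label{old}
\|\wt v_t-v_t\|_{\Lc_p(\wt\lambda_t)}\le\sum_{\tau=t}^{T-1}L_\tau\Big(\prod_{j=t}^{\tau-1}K_j\Big)\Delta_\tau .
\end{equation}
This estimate has two limitations. It is linear in $\Delta_\tau$, so that $M$ points per stage in dimension $n$ guarantee only the order $M^{-1/n}$. Moreover, risk aversion typically makes $K_j>1$, and the weights grow exponentially with the horizon.

Our objective is to improve both features without changing the approximation scheme. After the preliminaries, in \S\ref{s:discrepancy} we compare a smooth kernel with its nearest-point projection. The key observation is that the displacement of a point to its nearest neighbor in any set is a gradient field whose potential is of second order. We use it to construct a coupling under which the first-order error cancels for all monotone convex law-invariant functionals at once.

In \S\ref{s:main} we prove the main theorem. It concerns mappings of this kind that are Lipschitz in $\Lc_s$, value functions that are Lipschitz and semiconvex, and transition densities with moments and Fisher information of sufficiently high order. Up to a constant, and with the error measured in $\Lc_s$, the term $\Delta_\tau$ in \eqref{old} becomes
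\begin{itemize}
\item $\Delta_\tau^{2p/(p+s)}$ for arbitrary support sets, if $s\le p$;
\item $\Delta_\tau^{\beta}$ for optimal support sets, if $\beta\in[1,2]$ and $\beta<(n+p)/s$.
\end{itemize}
Both exponents are sharp, except that we do not decide the endpoint $\beta=(n+p)/s$. In the setting $s=p$ of \eqref{old}, optimal sets thus always give a superlinear bound, and a quadratic one if $n>p$. For value functions that are merely Lipschitz, they still give the error $o(\sum_\tau\Delta_\tau)$. In \S\ref{s:horizon} we make the dependence on $T$ polynomial for contractive Gaussian systems, with $p=2$, optimal sets, translation-equivariant mappings, and constants uniform in time. In \S\ref{s:option} we verify the assumptions of the main theorem for the basket option of \cite{LR}.

Our hypotheses are stronger than those of \eqref{old}, which allows Polish spaces and arbitrary approximate kernels. Some restriction is necessary: if a kernel is shifted by a constant vector, a linear cost has an error of first order. We take the transition probabilities of the projected kernels as exact, and do not study their estimation by particles.

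Bounds linear in a transportation distance are standard in the approximation of stochastic processes. The estimate \eqref{old} is also the basis of the algorithm in \cite{LR2}, and the recent analysis of scenario trees in \cite{PP} is of first order as well. Minimizing $\Delta_t$ stage by stage is a form of the recursive quantization of \cite{PS}. For stopping problems and reflected backward equations, Refs.~\cite{BP,BPP,EP} obtain quantization errors of order $M^{-1/n}$.

The closest second-order results concern expected values. Ref.~\cite{Pages} obtains the order $M^{-2/n}$ for integrands with Lipschitz gradients, because the points of an optimal quadratic quantizer are the centroids of their cells. Ref.~\cite{LMP} extends this to Lipschitz convex integrands in dimension one. Dual quantization \cite{PW} is of second order on arbitrary grids, but it replaces the nearest-point rule by a random splitting. Our coupling keeps the nearest-point rule, does not use centroids, and applies to nonlinear risk functionals in every dimension.

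Finally, several tools are borrowed. The analysis of optimal sets by inserting and deleting a point, and the critical moment $n+p$, are due to Graf, Luschgy, and Pag\`es \cite{GLP}. Our coupling uses the Metropolis--Hastings rule \cite{Hastings}, its defect is a barycentric transport cost in the sense of \cite{GRST}, and our auxiliary variable is a smoothed version of the one in slice sampling \cite{Neal}. In \S\ref{s:horizon} we use the higher-moment risk measure of \cite{Krokhmal}, a risk-averse Lyapunov condition as in \cite{SSO}, and a Gaussian Harnack inequality of the type introduced in \cite{Wang}.

\section{Preliminaries}

The state space $\Xc$ is an open convex subset of $\Rb^n$, with the Euclidean norm $|\cdot|$. The exponents $p,s\in[1,\infty)$ are fixed, and all distributions on $\Xc$ have finite moments of order $\max\{p,s\}$. We write $\|V\|_s=(\Eb|V|^s)^{1/s}$. The letters $c,C$ denote positive constants that may change from line to line.

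\subsection{Convex risk functionals}

For the theory leading to \eqref{backward}, see \cite{R10}. We work with the following class.

\begin{definition}
The class $\Rf_s$ consists of the real functionals $\rho(V)$ of random variables $V\in\Lc_s$ that depend only on the law of $V$ and, on every probability space, are nondecreasing, convex, and satisfy $|\rho(V)-\rho(V')|\le\|V-V'\|_s$.
\end{definition}

Such functionals obey the well-known conditional Jensen inequality
\begin{equation}\label{jensen}
\rho\big(\Eb[V\,|\,\mathcal F]\big)\le\rho(V).
\end{equation}
Indeed, take copies of $V$ that are conditionally independent given $\mathcal F$. By convexity, the risk of their average is at most $\rho(V)$, and the averages converge to $\Eb[V|\mathcal F]$ in $\Lc_s$.

For $v:\Xc\to\Rb$, let $[v]$ be the least $L$ such that $v$ is $L$-Lipschitz and $v+\frac L2|\cdot|^2$ is convex. It is finite for Lipschitz convex functions and for Lipschitz functions with Lipschitz gradients, and remains finite under finite sums and maxima. If $[v]\le1$, a selection of subgradients gives a Borel field $g$ with $|g|\le1$ and
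\begin{equation}\label{semiconvex}
v(y')\ge v(y)+g(y)\cdot(y'-y)-\tfrac12|y'-y|^2,\qquad y,y'\in\Xc .
\end{equation}

\subsection{Nearest-point kernels}\label{s:nearest}

Let $\lambda$ be a finitely supported distribution, $Q$ a kernel, and $(X,Y)$ a pair with $X\sim\lambda$ and $Y\sim Q(X)$. The integrated transportation distance of \cite{LR} is
\[
\Wc_p^\lambda(Q,\wt Q)=\Big(\sum_x\lambda(x)\,W_p\big(Q(x),\wt Q(x)\big)^p\Big)^{1/p}.
\]
For a finite set $\Gamma\subset\Xc$, let $\pi(y)$ be a nearest point of $\Gamma$ to $y$, with ties broken in a fixed order, and let $d(y)=|y-\pi(y)|$. The \emph{nearest-point kernel} $Q^\Gamma(x)$ is the image of $Q(x)$ under $\pi$. Any transport into $\Gamma$ moves $y$ by at least $d(y)$. Hence $Q^\Gamma$ is closest to $Q$ among the kernels supported on $\Gamma$, and
\[
\Delta:=\Wc_p^\lambda(Q,Q^\Gamma)=\|d(Y)\|_p .
\]

We assume that each $Q(x)$ has a density $q(x,\cdot)$ whose extension by zero belongs to $W^{1,1}_{\rm loc}(\Rb^n)$. Ties then have probability zero. We call $\Gamma$ \emph{optimal} if it minimizes $\Delta$ among the sets of at most $M$ points. The kernels $Q^\Gamma$ with optimal $\Gamma$ are exactly the solutions of the selection problem in \cite[\S5]{LR}. Optimal subsets of $\Rb^n$ exist, have $M$ points, and have cells of positive probability \cite[\S4]{GL}. Differentiation with respect to a point gives
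\begin{equation}\label{foc}
\Eb\big[d(Y)^{p-2}(Y-z)\1_{\{\pi(Y)=z\}}\big]=0,\qquad z\in\Gamma .
\end{equation}
By \eqref{foc} and the separation theorem, these sets lie in $\Xc$. We shall use Pierce's lemma (see \cite[Thm.~1.1(b)]{EP}): for $k>p$ and optimal $\Gamma$,
\begin{equation}\label{pierce}
\Delta\le C(n,p,k)\,\|Y\|_k\,M^{-1/n}.
\end{equation}

The \emph{score} of a density $f\in W^{1,1}_{\rm loc}(\Rb^n)$ is $\nabla f/f$. If it belongs to $\Lc_s(f)$, the chain rule for $(f+\varepsilon)^{1/s}-\varepsilon^{1/s}$, with $\varepsilon\downarrow0$, shows that
\begin{equation}\label{root}
f^{1/s}\in W^{1,s}(\Rb^n),\qquad s\,\|\nabla f^{1/s}\|_{\Lc_s(\Rb^n)}=\|\nabla f/f\|_{\Lc_s(f)} .
\end{equation}
We put $S=\nabla_yq(X,Y)/q(X,Y)$, so that $\|S\|_s^s$ is the average Fisher information of order $s$.

\begin{definition}
The pair $(\lambda,Q)$ is \emph{$(k,A)$-regular} if $\|S\|_k+\|1+|Y|\|_k\le A$.
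\end{definition}

\section{The Risk Discrepancy Between Kernels}\label{s:discrepancy}

The proofs for this section are in the Appendix. We begin with the quantity that will take the place of $\Delta_\tau$ in \eqref{old}.

\begin{definition}
For $Y\sim\mu$ and $Y'\sim\nu$, the \emph{risk discrepancy} is
\[
D_s(\mu,\nu)=\sup\big\{|\rho(v(Y))-\rho(v(Y'))|:\ \rho\in\Rf_s,\ [v]\le1\big\}.
\]
For kernels, $\Dc_s^\lambda(Q,\wt Q)$ is the $\Lc_s(\lambda)$-norm of $x\mapsto D_s(Q(x),\wt Q(x))$.
\end{definition}

Clearly, $D_s\le W_s$. The next lemma says that a gradient field with a small potential is, up to second order, the mean displacement of a short move that preserves the distribution.

\begin{lemma}\label{l:coupling}
Let $Y$ have a density $f\in W^{1,1}_{\rm loc}(\Rb^n)$ with score in $\Lc_s(f)$. Let $r>0$, $\ell=16nr$, and let $\psi:\Rb^n\to\Rb$ be $r$-Lipschitz with $|\psi|\le r^2/2$. On an extension of the probability space, there is a vector $Z$ with the same law as $Y$, such that $|Z-Y|\le\ell$ and
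\[
\big\|\Eb[Z|Y]-Y-\nabla\psi(Y)\big\|_s\le\ell^2\,\|\nabla f/f\|_{\Lc_s(f)} .
\]
\end{lemma}

Since $y-\pi(y)=\nabla(d^2/2)(y)$ almost everywhere, the lemma applies to the projection after a truncation. We allow the truncation level to be random.

\begin{lemma}\label{l:compare}
Let $Y\sim\mu$. Suppose that, given a real random variable $\Theta$, the vector $Y$ has a density in $W^{1,1}_{\rm loc}(\Rb^n)$, and that the score of this density at $Y$, denoted $S_\Theta$, belongs to $\Lc_s$. Let $R>0$ be a bounded function of $\Theta$, and $\ell=16nR$. For every finite $\Gamma\subset\Xc$, the law $\mu^\Gamma$ of $\pi(Y)$ satisfies
\[
D_s(\mu,\mu^\Gamma)\le\|\ell^2\|_s+\|\ell^2S_\Theta\|_s+\big\|d(Y)\1_{\{d(Y)\ge R\}}\big\|_s .
\]
\end{lemma}

A constant level gives an explicit bound, however the set $\Gamma$ was chosen.

\begin{theorem}\label{t:arbitrary}
Let $s\le p$ and $J=256n^2(1+\|S\|_s)<\infty$. For every finite $\Gamma\subset\Xc$,
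\[
\Dc_s^\lambda(Q,Q^\Gamma)\le\Delta\,\min\big\{1,\ 2(J\Delta)^{\frac{p-s}{p+s}}\big\}.
\]
\end{theorem}

For optimal sets we adapt the level to the density $m=\sum_x\lambda(x)q(x,\cdot)$ of $Y$. The following lemma is proved by the method of \cite{GLP}. We give the proof because we need constants that are uniform in $\lambda$.

\begin{lemma}\label{l:optimal}
Let $(\lambda,Q)$ be $(k,A)$-regular with $k>2\max\{n,p\}$, and let $\Gamma$ be an optimal set of $M$ points. Put
\[
h=M^{-1/n},\qquad \gamma=\frac{1+4n/k}{n+p},\qquad \varrho=\max_{z\in\Gamma}|z| .
\]
Then $m$ has a continuous version and, with constants depending only on $n,p,k,A$ (and on $\theta$ in \textup{(ii)}):
\begin{enumerate}
\item[\textup{(i)}] $ch\le\Delta\le Ch$;
\item[\textup{(ii)}] $m(y)\le C(1+|y|)^{-k/2}$, and $\Eb[m(Y)^{-\theta}]\le C$ for $0<\theta<1-2n/k$;
\item[\textup{(iii)}] $d(y)\le C(1+|y|)$ and $d(y)\le C_1h\,m(y)^{-\gamma}$;
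\item[\textup{(iv)}] either $\varrho\le C$ or $\Pb(|Y|\ge\varrho/3)\ge c\,h^{(n+p)k/(k-p)}$, and in both cases $\varrho\le Ch^{-(n+p)/(k-p)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t:optimal}
Let $\beta\in[1,2]$ and $s<u<(n+p)/\beta$. There is $k=k(n,p,s,u,\beta)$ such that the following holds for every $(k,A)$-regular pair and every optimal set $\Gamma$ of $M$ points, with $C=C(n,p,s,u,\beta,A)$.
\begin{enumerate}
\item[\textup{(a)}] We have $\Dc_s^\lambda(Q,Q^\Gamma)\le C\Delta^\beta$. Moreover, there is a function $\Phi\ge0$ with $\|\Phi(Y)\|_u\le C$ such that, whenever $\lambda(x)>0$,
\begin{equation}\label{pointwise}
D_s\big(Q(x),Q^\Gamma(x)\big)\le CM^{-\beta/n}\,\Eb\big[\Phi(Y)^s(1+|S|)^s\,\big|\,X=x\big]^{1/s}.
\end{equation}
\item[\textup{(b)}] Let $\beta>1$, and let $v$ be any Lipschitz function. Define $D_{s,v}$ and $\Dc_{s,v}^\lambda$ like $D_s$ and $\Dc_s^\lambda$, but with this $v$ fixed. Then $\Dc^\lambda_{s,v}(Q,Q^\Gamma)\le\varepsilon_M\Delta$, where the sequence $\varepsilon_M\to0$ depends only on $v,n,p,s,u,\beta,A$.
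\end{enumerate}
\end{theorem}

\begin{remark}
Global optimality is not essential in (a). The proof of the bound $Ch^\beta$ uses it only through Lemma~\ref{l:optimal}(iii). That statement needs only that $\Delta\le A$ and that no single added point lowers $\Delta^p$ by more than a multiple of $h^{n+p}$. Start from any set of $M$ points with distance $\Delta_*\le A$, and add points as long as one of them lowers $\Delta^p$ by more than $\Delta_*^p/M$. At most $M$ points are added, and the final set has the required property with $h^{n+p}=\Delta_*^p/M$. The lower bound in Lemma~\ref{l:optimal}(i) holds for every set of $M$ points, so $h\le C\Delta_*$. The final discrepancy is therefore at most $C\Delta_*^\beta$.
\end{remark}

The exponents are sharp already when $\lambda$ is a point mass.

\begin{theorem}\label{t:sharp}
Let $\Xc=\Rb^n$.
\begin{enumerate}
\item[\textup{(a)}] For $s\le p$, there are distributions $\mu$, with uniformly bounded supports and Fisher information of order $s$, and finite sets $\Gamma$, such that $\Delta\to0$ and $D_s(\mu,\mu^\Gamma)\ge c\Delta^{2p/(p+s)}$.
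\item[\textup{(b)}] If $\mu$ has a bounded density, then $D_s(\mu,\nu)\ge cM^{-2/n}$ for every $\nu$ supported on $M$ points.
\item[\textup{(c)}] There is a distribution $\mu$ with a bounded score and all moments finite, such that for every $\varepsilon>0$ its optimal sets satisfy $D_s(\mu,\mu^\Gamma)\ge\Delta^{(n+p)/s+\varepsilon}$ for all large $M$.
\end{enumerate}
\end{theorem}

\section{Superlinear Error Estimates in Markov Systems}\label{s:main}

We follow the scheme of \cite{LR}, starting from $\wt\lambda_0=\delta_{x_0}$. At stage $t$, a set $\Gamma_{t+1}\subset\Xc$ of $M_{t+1}$ points is chosen, and
\[
\wt Q_t=Q_t^{\Gamma_{t+1}},\qquad \wt\lambda_{t+1}=\sum_x\wt\lambda_t(x)\wt Q_t(x),\qquad\Delta_t=\Wc_p^{\wt\lambda_t}(Q_t,\wt Q_t).
\]
The functions $\wt v_t$ solve \eqref{backward} with the kernels $\wt Q_t$. We write $S_t$ for the score of the pair $(\wt\lambda_t,Q_t)$, and optimality of $\Gamma_{t+1}$ refers to this pair. Our assumptions on the backward system are the following.
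\begin{description}
\item[(B1)] There are constants $K_t>0$ and functionals $\rho_{t,x}\in\Rf_s$ such that $\sigma_t(x,\mu,v)=K_t\,\rho_{t,x}(v(Y))$, where $Y\sim\mu$.
\item[(B2)] The constants $L_t=K_t[v_{t+1}]$, $t=0,\dots,T-1$, are finite.
\end{description}
For $s=p$ they imply the assumptions of \eqref{old}, with these $K_t$ and $L_t$.

\begin{theorem}\label{t:main}
Under \textup{(B1)} and \textup{(B2)}, the estimate
\begin{equation}\label{new}
\|\wt v_t-v_t\|_{\Lc_s(\wt\lambda_t)}\le\sum_{\tau=t}^{T-1}L_\tau\Big(\prod_{j=t}^{\tau-1}K_j\Big)\epsilon_\tau,\qquad t=0,\dots,T-1,
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] The sets are arbitrary, $s\le p$, $J_\tau=256n^2(1+\|S_\tau\|_s)<\infty$, and
\[
\epsilon_\tau=\Delta_\tau\min\big\{1,\ 2(J_\tau\Delta_\tau)^{\frac{p-s}{p+s}}\big\}.
\]
\item[\textup{(b)}] The sets are optimal, $\beta\in[1,2]$, $\beta s<n+p$, the pairs $(\wt\lambda_\tau,Q_\tau)$ are $(k,A)$-regular with a sufficiently large $k=k(n,p,s,\beta)$, and
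\[
\epsilon_\tau=C\Delta_\tau^\beta\le C'M_{\tau+1}^{-\beta/n}.
\]
Here $C$ and $C'$ depend only on $n,p,s,\beta,A$.
\end{enumerate}
Suppose instead that \textup{(B1)} holds, the functions $v_t$ are only Lipschitz, and the conditions of \textup{(b)} hold for some $\beta>1$, with $A$ independent of the sizes $M_\tau$. Then the left side of \eqref{new} is $o(\sum_\tau\Delta_\tau)$ as $\min_\tau M_\tau\to\infty$.
\end{theorem}

\begin{proof}
The errors are propagated as in \cite{LR}. Let $e_t=|\wt v_t-v_t|$. If $\rho\in\Rf_s$ and $L>0$, then $V\mapsto\rho(LV)/L$ also belongs to $\Rf_s$. Adding and subtracting $\sigma_t(x,\wt Q_t(x),v_{t+1})$, we therefore get
\[
e_t(x)\le L_t\,D_s\big(Q_t(x),\wt Q_t(x)\big)+K_t\|e_{t+1}\|_{\Lc_s(\wt Q_t(x))}.
\]
By the Minkowski inequality and the definition of $\wt\lambda_{t+1}$,
\[
\|e_t\|_{\Lc_s(\wt\lambda_t)}\le L_t\,\Dc_s^{\wt\lambda_t}(Q_t,\wt Q_t)+K_t\|e_{t+1}\|_{\Lc_s(\wt\lambda_{t+1})}.
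\]
Since $e_T=0$, this gives \eqref{new} with $\Dc_s^{\wt\lambda_\tau}(Q_\tau,\wt Q_\tau)$ in place of $\epsilon_\tau$. Case (a) follows from Theorem~\ref{t:arbitrary}, and case (b) from Theorem~\ref{t:optimal}(a) and Lemma~\ref{l:optimal}(i). For the last assertion, replace $L_tD_s$ by $K_tD_{s,v_{t+1}}$ and use Theorem~\ref{t:optimal}(b).
\end{proof}

\begin{remark}
For $T=1$, the discrepancy is exactly the largest error over all data with $K_0=1$ and $[c_1]\le1$. By Theorem~\ref{t:sharp}, no exponent above $2p/(p+s)$ is possible in (a), and none above $\min\{2,(n+p)/s\}$ in (b). The last assertion of Theorem~\ref{t:main} cannot be uniform over Lipschitz costs, because the cost $c_1=d$ has the error $\Eb[d(Y)]\ge cM_1^{-1/n}$.
\end{remark}

The two assumptions hold for the usual models.

\begin{example}
The expectation and the stopping mapping satisfy (B1) for every $s$, with $K_t=1$. The Average Value at Risk,
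\[
\text{AVaR}_\alpha(V)=\inf_{\eta\in\Rb}\big\{\eta+\alpha^{-1}\Eb(V-\eta)_+\big\},
\]
satisfies it for every $s$, with $K_t=\alpha^{-1/s}$. Taking $s=1$, we obtain a quadratic bound in (b) unless $n=p=1$. For $p=2$, case (a) gives the exponent $4/3$ on arbitrary sets.

The mean--semideviation $\Eb V+\varkappa\|(V-\Eb V)_+\|_s$, with $\varkappa\in[0,1]$, satisfies (B1) with $K_t=1+\varkappa$. The bound in (b) is quadratic if $2s<n+p$. For $\varkappa=1$ and $V\ge0$ this functional is at least $\|V\|_s$. The proof of Theorem~\ref{t:sharp}(c) then shows that the quadratic bound fails for it if $2s>n+p$.
\end{example}

\begin{example}\label{e:value}
Let $X_{t+1}=F_t(X_t,\xi_{t+1})$ with independent noises, and let
\[
\sigma_t(x,\mu,v)=\max\big\{r_t(x),K_t\rho_t(v(Y))\big\},\qquad\rho_t\in\Rf_s,
\]
where the term $r_t$ may be absent. Write $Y_0=F_t(x,\xi_{t+1})$ and $Y_\pm=F_t(x\pm w,\xi_{t+1})$. Suppose that $[c_t]$ and $[r_t]$ are finite, $\|Y_+-Y_-\|_{2s}\le2a|w|$, and $\|Y_++Y_--2Y_0\|_s\le a'|w|^2$. If $v$ is $l$-Lipschitz and $v+\frac\Lambda2|\cdot|^2$ is convex, then
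\begin{equation}\label{midpoint}
2v(Y_0)\le v(Y_+)+v(Y_-)+l\,|Y_++Y_--2Y_0|+\tfrac\Lambda4|Y_+-Y_-|^2 .
\end{equation}
Divide by two and apply $\rho_t$. It follows that the Lipschitz function $x\mapsto\rho_t(v(Y_0))$ has second differences bounded below by $-(la'+\Lambda a^2)|w|^2$, and so it is semiconvex. Backward induction gives (B2).
\end{example}

\section{Polynomial Dependence on the Horizon}\label{s:horizon}

The products of the $K_j$ are still present in \eqref{new}. We now remove them for the systems
\begin{equation}\label{gauss}
X_{t+1}=b_t(X_t)+\xi_{t+1},\qquad \Xc=\Rb^n,
\end{equation}
where the $\xi_t$ are independent standard normal vectors, each $b_t$ is $a$-Lipschitz with $a\in(0,1)$, and $|b_t(0)|\le B$. We need one more condition, which holds for every translation-equivariant mapping and for the stopping mapping.
\begin{description}
\item[(B3)] $K_t\rho_{t,x}(V+\eta)\le K_t\rho_{t,x}(V)+\eta$ for all $t$, $x$, $V$ and all constants $\eta\ge0$.
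\end{description}

\begin{theorem}\label{t:horizon}
Consider \eqref{gauss} under \textup{(B1)--(B3)}, with $K_t\le K$ and $L_t\le L$ for all $t$. Let $p=2$, and let each of $\Gamma_1,\dots,\Gamma_T$ be an optimal set of $M$ points. If $\beta\in[1,2]$ and $\beta\le\beta'<(n+2)/s$, then
\[
|\wt v_0(x_0)-v_0(x_0)|\le C\big(TM^{-\beta/n}+T^2M^{-\beta'/n}\big),
\]
where $C$ depends only on $n,s,\beta,\beta',a,B,K,L,|x_0|$.
\end{theorem}

\begin{proof}
Let $h=M^{-1/n}$, $\epsilon=h^\beta+Th^{\beta'}$, and $\Gamma_0=\{x_0\}$. Fix $u>s$ with $\beta'u<n+2$. Denote by $\pi_t$ and $d_t$ the projection on $\Gamma_t$ and the distance to it. We realize the approximate chain as $Y_{t+1}=b_t(\wt X_t)+\xi_{t+1}$ and $\wt X_{t+1}=\pi_{t+1}(Y_{t+1})$.

\emph{Step 1: uniform bounds.} For $p=2$, condition \eqref{foc} says that $\wt X_t=\Eb[Y_t|\wt X_t]$. Hence
\[
\|\wt X_{t+1}\|_k\le\|Y_{t+1}\|_k\le B+a\|\wt X_t\|_k+\|\xi_1\|_k .
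\]
Also $S_t=-\xi_{t+1}$. For every $k$, all the pairs are thus $(k,A_k)$-regular with $A_k$ independent of $t,T,M$. Lemma~\ref{l:optimal} with large $k$ and the Markov inequality give, for any $0<\theta<n+2$ and $\varepsilon>0$,
\[
\Pb\big(d_t(Y_t)\ge1\big)\le Ch^\theta,\qquad\max_{z\in\Gamma_t}|z|\le Ch^{-\varepsilon}.
\]

For $V\ge0$ define $H(V)=\inf_{\eta\ge0}\{\eta+K\|(V-\eta)_+\|_s\}$. This functional is monotone, subadditive, and positively homogeneous, and $H(V)\le\min\{K\|V\|_s,\|V\|_\infty\}$. Since $V\le V'+(|V-V'|-\eta)_++\eta$, conditions (B1) and (B3) imply
\[
K_t|\rho_{t,x}(V)-\rho_{t,x}(V')|\le H(|V-V'|).
\]
Let $e_t=|\wt v_t-v_t|$ on $\Gamma_t$ and $e_t=0$ elsewhere. With $\xi$ standard normal and $x\in\Gamma_t$, we obtain
\begin{equation}\label{Hrec}
e_t(x)\le L\,D_s\big(Q_t(x),\wt Q_t(x)\big)+H\big(e_{t+1}(\pi_{t+1}(b_t(x)+\xi))\big).
\end{equation}
By $D_s\le W_s$ and Lemma~\ref{l:optimal}(iii), the first term is at most $C(1+|x|)\le Ch^{-\varepsilon}$. Therefore $\bar e:=\max_{t,x}e_t(x)\le CTh^{-\varepsilon}$. Choosing $\theta$ and $\varepsilon$ with $\theta/u-\varepsilon\ge\beta'$, we get
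\begin{equation}\label{bad}
\bar e\;\Pb\big(d_t(Y_t)\ge1\big)^{1/u}\le C\epsilon,\qquad t=1,\dots,T.
\end{equation}

\emph{Step 2: a recursion with the true kernels.} For $f\ge0$ put
\[
f^{[r]}(y)=\sup_{|y'-y|<r}f(y'),\qquad(\Gc_tf)(x)=H\big(f^{[1]}(b_t(x)+\xi)\big).
\]
The function $f^{[r]}$ is lower semicontinuous, hence Borel. The operators $\Gc_t$ are monotone and sublinear, and $\Gc_t1\le1$. Let $g_t$ vanish outside $\Gamma_t$, and for $x\in\Gamma_t$ let
\[
g_t(x)=\min\Big\{\bar e,\ L\,D_s\big(Q_t(x),\wt Q_t(x)\big)+K\bar e\,Q_t(d_{t+1}\ge1\,|\,x)^{1/s}\Big\}.
\]
As $e_{t+1}\circ\pi_{t+1}\le e_{t+1}^{[1]}+\bar e\1_{\{d_{t+1}\ge1\}}$, inequality \eqref{Hrec} yields $e_t\le g_t+\Gc_te_{t+1}$. Consequently,
\begin{equation}\label{sum}
e_0(x_0)\le\sum_{\tau=0}^{T-1}(\Gc_0\cdots\Gc_{\tau-1}g_\tau)(x_0).
\end{equation}
It remains to bound each term by $C\epsilon$.

\emph{Step 3: moving the argument of $g_\tau$.} Let $|x-z|<r$ and $w=b_\tau(x)-b_\tau(z)$. For $\phi\ge0$, a change of variables and the H\"older inequality give
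\begin{align*}
\big\|\phi(b_\tau(x)+\xi)(1+|\xi|)\big\|_s
&=\Eb\big[\phi(b_\tau(z)+\xi)^s(1+|\xi-w|)^se^{w\cdot\xi-|w|^2/2}\big]^{1/s}\\
&\le Ce^{C_0r^2}\|\phi\|_{\Lc_u(Q_\tau(z))},
\end{align*}
with $C_0=C_0(s,u)$. We apply this to the function $\Phi_\tau$ of \eqref{pointwise} and to $\1_{\{d_{\tau+1}\ge1\}}$, and obtain
\begin{equation}\label{harnack}
g_\tau^{[r]}(z)\le Ce^{C_0r^2}\bar g_\tau(z),
\end{equation}
where $\bar g_\tau(z)=h^\beta\|\Phi_\tau\|_{\Lc_u(Q_\tau(z))}+\bar e\,Q_\tau(d_{\tau+1}\ge1\,|\,z)^{1/u}$. By Theorem~\ref{t:optimal}(a) and \eqref{bad}, $\|\bar g_\tau(\wt X_\tau)\|_u\le C\epsilon$.

\emph{Step 4: the last stages.} Put $\kappa=(1-a)/(4s)$ and $r_0=1/(1-a)$. Fix an integer $N\ge1$ with $2C_0a^{2N}\le\kappa$, and let $j=\max\{\tau-N,0\}$. Let $X^{t,x}$ solve \eqref{gauss} from the state $x$ at time $t$, with the same noises as $\wt X$. Changing $x$ by less than one changes $X_\tau^{t,x}$ by less than $a^{\tau-t}$. Backward induction with $H(V)\le K\|V\|_s$ thus gives
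\[
(\Gc_j\cdots\Gc_{\tau-1}g_\tau)(x)\le K^{\tau-j}\big\|g_\tau^{[r_0]}(X_\tau^{j,x})\big\|_s .
\]
By Step 1, there is a constant $C_2$ such that $\Omega=\{|\wt X_j|\le C_2\}$ has probability at least $1/2$. This event is independent of $X^{j,x}_\tau$, so restricting the last norm to it loses at most a factor of two. On $\Omega$, if $d_t(Y_t)<1$ for all $j<t\le\tau$, then
\[
|X^{j,x}_\tau-\wt X_\tau|\le r_0+a^{\tau-j}(|x|+C_2).
\]
In that case we use \eqref{harnack} with $z=\wt X_\tau$ and $r=2r_0+a^{\tau-j}(|x|+C_2)$. Otherwise we use $g_\tau\le\bar e$, and \eqref{bad} for at most $N$ stages. The result is
\begin{equation}\label{window}
(\Gc_j\cdots\Gc_{\tau-1}g_\tau)(x)\le C\epsilon\,\exp\big(2C_0a^{2(\tau-j)}|x|^2\big).
\end{equation}
If $\tau\le N$, then $j=0$, and this is the required bound at $x=x_0$.

\emph{Step 5: the earlier stages.} If $\tau>N$, the right side of \eqref{window} is at most $C\epsilon\Psi(x)$, where $\Psi(x)=e^{\kappa|x|^2}$. By the convexity of the square,
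\[
\Psi^{[1]}(b_t(x)+\xi)\le\Psi(x)^a\exp\big((B+1+|\xi|)^2/(4s)\big).
\]
The last factor belongs to $\Lc_s$. Hence $\Gc_t\Psi\le C\Psi^a\le\frac12\Psi+C_3$. Sublinearity and $\Gc_t1\le1$ now give $\Gc_0\cdots\Gc_{j-1}\Psi\le2^{-j}\Psi+2C_3$. Every term of \eqref{sum} is therefore at most $C\epsilon$.
\end{proof}

\begin{example}
Let $\sigma_t$ be $\text{AVaR}_\alpha$, and let the numbers $[c_t]$ and the second derivatives of the $b_t$ be bounded uniformly in $t$. The error terms in \eqref{midpoint} are now deterministic. By (B3), the Lipschitz and semiconvexity constants of $v_t$ satisfy
\[
l_t\le[c_t]+al_{t+1},\qquad\Lambda_t\le[c_t]+a'l_{t+1}+a^2\Lambda_{t+1},
\]
so they are bounded independently of $T$. With $s=1$, $\beta=2$, and $\beta'=n+1$, Theorem~\ref{t:horizon} gives
\[
|\wt v_0(x_0)-v_0(x_0)|\le C\big(TM^{-2/n}+T^2M^{-1-1/n}\big)\le2CT^2M^{-2/n}.
\]
For the same kernels and $\alpha<1$, estimate \eqref{old} with $K_t=\alpha^{-1/2}$ gives $O(\alpha^{-T/2}M^{-1/n})$.
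\end{example}

\section{Illustration}\label{s:option}

We return to the American basket put of \cite[\S6]{LR}, with a fixed finite set of exercise dates and a nonsingular volatility matrix. Here $\Xc=(0,\infty)^n$, and the next state has the coordinates $Y_i=x_ie^{G_i}$, where $G$ has a nondegenerate normal density $f_G$. The transition risk mapping is the maximum of a Lipschitz convex payoff and the discounted expectation. We also allow the expectation to be replaced by $\text{AVaR}_\alpha$ or by the mean--semideviation of order one. In all these cases (B1) holds with $s=1$, and (B2) follows from Example~\ref{e:value}.

Let the sets be optimal for some $p\ge1$. The transition density, extended by zero, is smooth on $\Rb^n$, and its score has the coordinates $(\partial_i\ln f_G(G)-1)/Y_i$. Regularity for every $k$ will follow if the coordinates of the approximate state have moments of all positive and negative orders, bounded independently of the sizes $M_\tau$.

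Suppose that this is true at stage $t$, as it is for $t=0$. Then it is also true for $Y$. Lemma~\ref{l:optimal}(iii) bounds the positive moments of $d=d(Y)$ and of $\pi(Y)$. For the negative moments, let $\varepsilon\in(0,1)$, and sum the $i$th coordinate of \eqref{foc} over the points with $z_i<\varepsilon$:
\[
\Eb\big[d^{p-2}(Y_i-\pi(Y)_i)\1_{\{\pi(Y)_i<\varepsilon\}}\big]=0 .
\]
The integrand is at least $\varepsilon^{p+1}$ on $\{\pi(Y)_i<\varepsilon,\ Y_i\ge2\varepsilon,\ d\le1/\varepsilon\}$, and its negative part is at most $d^{p-1}\1_{\{Y_i<\varepsilon\}}$. Thus
\[
\Pb(\pi(Y)_i<\varepsilon)\le\Pb(Y_i<2\varepsilon)+\Pb(d>1/\varepsilon)+\varepsilon^{-p-1}\Eb\big[d^{p-1}\1_{\{Y_i<\varepsilon\}}\big].
\]
The right side is $O(\varepsilon^\theta)$ for every $\theta$, uniformly in the sizes, which completes the induction. By Theorem~\ref{t:main}(b), for every basket of $n\ge2$ stocks and every $p\ge1$,
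\[
|\wt v_0(x_0)-v_0(x_0)|\le C\sum_{t=0}^{T-1}\Delta_t^2\le C'\sum_{t=1}^{T}M_t^{-2/n}.
\]
The constants depend on $p$ and on the model, including the exercise dates, but not on the sizes $M_t$.

\appendix
\section{Proofs of the results in \S\ref{s:discrepancy}}

\begin{proof}[Proof of Lemma~\ref{l:coupling}]
Set $\nabla\psi=0$ where the gradient does not exist. For a coordinate vector $\mathbf e_i$ and $\zeta\in[-1,1]$, write $y'=y+\ell\zeta\mathbf e_i$ and define
\begin{align*}
w_i(y,\zeta)=\frac12&+\frac{12n}{\ell}\,\zeta(1-|\zeta|)\big(\partial_i\psi(y)-\partial_i\psi(y')\big)\\
&-\frac{12n}{\ell^2}\,(2-3|\zeta|)\big(\psi(y)+\psi(y')\big).
\end{align*}
The last two terms are bounded in absolute value by $3/8$ and $3/32$, so $w_i\in[0,1]$. Given $Y=y$, draw $i\in\{1,\dots,n\}$ and $\zeta\in[-1,1]$ uniformly and independently. Put $Z=y'$ with probability $w_i(y,\zeta)\min\{1,f(y')/f(y)\}$, and $Z=y$ otherwise.

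For a bounded Borel function $\phi$,
\[
\Eb[\phi(Z)-\phi(Y)]=\frac1{2n}\sum_i\iint\big(\phi(y')-\phi(y)\big)\,w_i(y,\zeta)\min\{f(y),f(y')\}\,dy\,d\zeta .
\]
The substitution $(y,\zeta)\mapsto(y',-\zeta)$ preserves the Lebesgue measure, the weight $w_i$, and the minimum, and it changes the sign of the first factor. The integrals vanish, and so $Z$ has the law of $Y$.

For almost every $y$ and almost every $\zeta$,
\[
\frac{d}{d\zeta}\big[\zeta^2(1-|\zeta|)\psi(y')\big]=\zeta(2-3|\zeta|)\psi(y')+\ell\zeta^2(1-|\zeta|)\partial_i\psi(y').
\]
The function in brackets is Lipschitz and vanishes at $\zeta=\pm1$. Hence the two terms with $y'$ cancel in the integral of $\zeta w_i$. The constant and the term with $\psi(y)$ contribute odd functions of $\zeta$. We are left with
\[
\frac1{2n}\int_{-1}^1\ell\zeta\,w_i(y,\zeta)\,d\zeta=6\,\partial_i\psi(y)\int_{-1}^1\zeta^2(1-|\zeta|)\,d\zeta=\partial_i\psi(y).
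\]
It follows that
\[
\big|\Eb[Z|Y=y]-y-\nabla\psi(y)\big|\le\frac{\ell}{2n}\sum_i\int_{-1}^1\Big(1-\frac{f(y')}{f(y)}\Big)_+d\zeta .
\]
Since $1-t\le s(1-t^{1/s})$ for $t\in[0,1]$, for fixed $i$ and $\zeta$ the $\Lc_s(f)$-norm of the last integrand is at most
\[
s\,\big\|f^{1/s}-f^{1/s}(\cdot+\ell\zeta\mathbf e_i)\big\|_{\Lc_s(\Rb^n)}\le\ell\,\|\nabla f/f\|_{\Lc_s(f)},
\]
by \eqref{root}. The Minkowski inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:compare}]
Given $\Theta$, the function $\psi=\frac12\min\{d,R\}^2$ satisfies the assumptions of Lemma~\ref{l:coupling} with $r=R$. Almost everywhere, $\nabla\psi(y)=(y-\pi(y))\1_{\{d(y)<R\}}$. Thus $\widehat Y=Y-\nabla\psi(Y)$ equals $\pi(Y)$ if $d(Y)<R$, and equals $Y$ otherwise.

Apply the construction of Lemma~\ref{l:coupling} to $\psi$ and to $-\psi$, conditionally on $\Theta$. It is explicit, hence measurable in $\Theta$. We obtain vectors $Z^\pm\sim\mu$ with $|Z^\pm-Y|\le\ell$. Writing $\Eb'$ for the expectation given $(\Theta,Y)$, we have
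\[
\Eb'Z^\pm=Y\pm\nabla\psi(Y)+\eta^\pm,\qquad\|\eta^\pm\|_s\le\|\ell^2S_\Theta\|_s .
\]
Let $[v]\le1$ and $\rho\in\Rf_s$. Inequality \eqref{semiconvex} at the point $\widehat Y$, together with $(\ell+R)^2/2\le\ell^2$, gives
\begin{equation}\label{up}
v(\widehat Y)\le\Eb'v(Z^-)+|\eta^-|+\ell^2 .
\end{equation}
Next use \eqref{semiconvex} at the point $Y$, once with $y'=\widehat Y$ and once with $y'=Z^+$. The terms $\mp g(Y)\cdot\nabla\psi(Y)$ cancel, and
\begin{equation}\label{down}
v(Y)\le\tfrac12v(\widehat Y)+\tfrac12\Eb'v(Z^+)+\tfrac12\big(|\eta^+|+\ell^2\big).
\end{equation}
Let $\epsilon=\|\ell^2\|_s+\|\ell^2S_\Theta\|_s$. By \eqref{jensen}, $\rho(\Eb'v(Z^\pm))\le\rho(v(Y))$. Applying $\rho$ to \eqref{up} and \eqref{down}, we get
\[
\rho(v(\widehat Y))\le\rho(v(Y))+\epsilon,\qquad\rho(v(Y))\le\tfrac12\rho(v(\widehat Y))+\tfrac12\rho(v(Y))+\tfrac12\epsilon .
\]
Therefore $|\rho(v(\widehat Y))-\rho(v(Y))|\le\epsilon$. Finally, $|v(\widehat Y)-v(\pi(Y))|\le d(Y)\1_{\{d(Y)\ge R\}}$.
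\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:arbitrary}]
The bound $\Delta$ follows from $D_s\le W_s$ and $s\le p$. Apply Lemma~\ref{l:compare} to each $Q(x)$, with constant $\Theta$ and $R=r$, and take the norm in $\Lc_s(\lambda)$:
\[
\Dc_s^\lambda(Q,Q^\Gamma)\le Jr^2+\big\|d(Y)\1_{\{d(Y)\ge r\}}\big\|_s\le Jr^2+\Delta^{p/s}r^{1-p/s}.
\]
For $r=(\Delta^p/J^s)^{1/(p+s)}$ both terms equal $\Delta(J\Delta)^{(p-s)/(p+s)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:optimal}]
Let $\mu$ be the law of $Y$. The score of $m$ at $Y$ is $\Eb[S|Y]$, so its $\Lc_k$-norm is at most $A$. By \eqref{root} and Morrey's inequality, $m^{1/k}$ is bounded by $C$ and is H\"older continuous with exponent $1/2$ and constant $C$. With $r(y)=c\,m(y)^{2/k}$ and $c$ small enough, we have $r(y)\le1/2$ and
\begin{equation}\label{local}
m\ge2^{-k}m(y)\quad\text{on the ball }B(y,r(y)).
\end{equation}

(i) The upper bound is \eqref{pierce}. For any set of $M$ points, $\Pb(d(Y)\le r)\le CMr^n$. This is at most $1/2$ for $r=ch$, which gives the lower bound.

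(ii) Integrating $(1+|\cdot|)^km$ over the ball in \eqref{local}, we get $(1+|y|)^km(y)^{1+2n/k}\le C$. Since $m$ is bounded and $2n<k$, the first claim follows. The second follows from it, because $\Eb[m(Y)^{-\theta}]=\int m^{1-\theta}\,dy$.

(iii) Let $E_M$ denote the minimal value of $\Delta^p$ over the sets of $M$ points. In any set with $\Delta\le A$, and in particular in an optimal one, a point $z_0$ of least norm satisfies $|z_0|\le\Delta+\|Y\|_p\le2A$. Hence
\begin{equation}\label{growth}
d(y)\le|y|+2A,\qquad|\pi(y)|\le2|y|+2A .
\end{equation}

We next show that $E_M-E_{M+1}\le Ch^{n+p}$. Let $\{z_0,\dots,z_M\}$ be an optimal set of $M+1$ points, with $z_0$ of least norm, cells $V_j$, and distance function $d'$. By \eqref{growth} and \eqref{pierce}, the numbers
\[
t_j=\mu(V_j)(1+|z_j|)^{2p}+h^{-p}\int_{V_j}(d')^p\,d\mu
\]
have a sum of at most $C$. At least $M/2$ of the indices $j\ge1$ thus have $t_j\le C/M$. Let $r_j\le2|z_j|$ be the distance from $z_j$, $j\ge1$, to the nearest other point. The open balls $B(z_j,r_j/2)$ are disjoint, and $1+|y|\le2(1+|z_j|)$ on the $j$th of them. Integrating $(1+|y|)^{-2n}$ over their union gives
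\[
\sum_{j\ge1}r_j^n(1+|z_j|)^{-2n}\le C.
\]
Some index therefore has both $t_j\le C/M$ and $r_j\le Ch(1+|z_j|)^2$. Deleting this point, we obtain
\[
E_M-E_{M+1}\le\int_{V_j}(d'+r_j)^p\,d\mu\le Ch^pt_j\le Ch^{n+p}.
\]

If a point $y$ is added to any set and $0<r\le d(y)$, then on $B(y,r/3)$ the distance to the set drops from at least $2r/3$ to at most $r/3$. So $\Delta^p$ decreases by at least
\begin{equation}\label{insert}
(r/3)^p\,\mu\big(B(y,r/3)\big).
\end{equation}
For the optimal set $\Gamma$ the decrease is at most $E_M-E_{M+1}$. Let $m(y)>0$ and $r=d(y)>0$. By \eqref{growth} and (ii), $d(y)\le Cm(y)^{-2/k}$, and hence $\min\{d(y)/3,r(y)\}\ge c\,d(y)m(y)^{4/k}$. Now \eqref{local} and \eqref{insert} give
\[
d(y)^{n+p}\,m(y)^{1+4n/k}\le Ch^{n+p},
\]
as claimed.

(iv) Suppose that $\varrho>6A$. Then $M\ge2$, and a point $z\in\Gamma$ of norm $\varrho$ differs from the point of least norm. Since $\Pb(|Y|\le2A)\ge1/2$, we have $m\ge c$ at some point, and by \eqref{local} on a ball of radius $c$. This ball contains $M$ disjoint balls of radius $ch$, and any set of $M-1$ points misses one of them. By \eqref{insert}, $E_{M-1}-E_M\ge ch^{n+p}$. Delete $z$ from $\Gamma$ and send its cell $V$ to the point of least norm. Then
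\[
ch^{n+p}\le\int_V(|y|+2A)^p\,d\mu\le C\mu(V)^{1-p/k}.
\]
By \eqref{growth}, $|y|\ge\varrho/3$ on $V$, which proves the first claim. The second follows from $\Pb(|Y|\ge\varrho/3)\le(3A/\varrho)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:optimal}]
We use the notation of Lemma~\ref{l:optimal}. Since $\beta u<n+p$, we can choose $k>2\max\{n,p,u\}$ so large that
\begin{equation}\label{k}
\frac1u+\frac1k\le\frac1s,\qquad\beta\gamma\,\frac{uk}{k-u}<1-\frac{2n}k .
\end{equation}

(a) Let $U$ be independent of $(X,Y)$, with the density $(k+1)(1-t)^k$ on $(0,1)$. Put
\[
\Theta=m(Y)\,U,\qquad R=\min\{1,\ C_1h\,\Theta^{-\gamma}\}.
\]
Given $X=x$ and $\Theta=\theta>0$, the density of $Y$ is proportional to $q(x,y)\chi_\theta(m(y))$, where $\chi_\theta(t)=t^{-1}(1-\theta/t)_+^k$ and $\chi_\theta(0)=0$. The function $\chi_\theta$ is bounded and has a bounded continuous derivative. The densities $m$ and $q(x,\cdot)$ are bounded, by \eqref{root} and Morrey's inequality. The product therefore belongs to $W^{1,1}_{\rm loc}(\Rb^n)$, and its score at $Y$ is
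\[
S_\Theta=S+\Big(\frac{kU}{1-U}-1\Big)\frac{\nabla m}{m}(Y).
\]

Since $R\le1$ and $\beta\le2$, we have $R^2\le(C_1h)^\beta m(Y)^{-\beta\gamma}U^{-\beta\gamma}$. By Lemma~\ref{l:optimal}(iii), $d(Y)<C_1h\Theta^{-\gamma}$. Thus $d(Y)\ge R$ is possible only if $d(Y)\ge1$, and then $d(Y)\le d(Y)^\beta\le(C_1h)^\beta m(Y)^{-\beta\gamma}$. The variable $U^{-\beta\gamma}/(1-U)$ belongs to $\Lc_s$, because $\beta\gamma s<1$ and $s<k$. We apply Lemma~\ref{l:compare} conditionally on $X=x$ and integrate out $U$. This gives \eqref{pointwise} with
\[
\Phi=m^{-\beta\gamma}\big(1+|\nabla m|/m\big).
\]
By the H\"older inequality, \eqref{k}, and Lemma~\ref{l:optimal}(ii),
\[
\|\Phi(Y)\|_u\le(1+A)\big\|m(Y)^{-\beta\gamma}\big\|_{uk/(k-u)}\le C .
\]
Taking the $\Lc_s(\lambda)$-norm of \eqref{pointwise}, we conclude that
\[
\Dc_s^\lambda(Q,Q^\Gamma)\le Ch^\beta\|\Phi(Y)\|_u\,\|1+|S|\|_k\le Ch^\beta\le C\Delta^\beta .
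\]

(b) By scaling, we may assume that $v$ is $1$-Lipschitz. At the points of differentiability of $v$, define
\[
\omega(y,r)=\sup_{y'\in\Xc,\ 0<|y'-y|\le r}\frac{|v(y')-v(y)-\nabla v(y)\cdot(y'-y)|}{|y'-y|}.
\]
Then $\omega\le2$ and, by Rademacher's theorem, $\omega(y,r)\downarrow0$ as $r\downarrow0$ for almost every $y\in\Xc$. Expanding $v(\widehat Y)$ and $v(Z^\pm)$ at $Y$, we see that \eqref{up} and \eqref{down} hold with $2\ell\,\omega(Y,\ell)$ in place of $\ell^2$. The rest of the argument for (a) is unchanged, and gives
\[
\Dc_{s,v}^\lambda(Q,Q^\Gamma)\le Ch^\beta+2\|\ell\|_u\,\|\omega(Y,\ell)\|_k .
\]
Here $\|\ell\|_u\le Ch\|\Theta^{-\gamma}\|_u\le Ch$. Splitting at $\ell=\sqrt h$ and using Lemma~\ref{l:optimal}(ii), we get
\[
\Eb\big[\omega(Y,\ell)^k\big]\le C\sqrt h+C\int_\Xc\omega(y,\sqrt h)^k(1+|y|)^{-k/2}\,dy .
\]
The right side does not depend on $(\lambda,Q)$, and it tends to zero by dominated convergence. Since $\beta>1$ and $h\le C\Delta$, the claim follows.
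\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
In (a) and (c) we use the functional $\rho(V)=\|V_+\|_s$, which belongs to $\Rf_s$.

(a) First let $n=1$. Let $\chi$ be the density proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. Its Fisher information $I$ of order $s$ is finite. For $r\in(0,1)$, the density
\[
(1-r^s)\chi(y+3)+r^{s-1}\chi(y/r)
\]
has Fisher information at most $2I$. Let $\Gamma$ consist of $0$ and a sufficiently fine finite subset of $[-4,-2]$. Then $cr^{p+s}\le\Delta^p\le Cr^{p+s}$. The function $v(y)=y_+$ vanishes on $\Gamma$, while $\|v(Y)\|_s=cr^2$. For $n>1$, add independent coordinates with density $\chi$, and take the product of $\Gamma$ with a sufficiently fine grid in $[-1,1]^{n-1}$.

(b) Let $\Gamma$ be the support of $\nu$. Put $\phi(t)=t^2/2$ for $t\le1$ and $\phi(t)=t-1/2$ for $t>1$. The function
\[
v(y)=-\phi(d(y))=\max_{z\in\Gamma}\big(-\phi(|y-z|)\big)
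\]
satisfies $[v]\le1$ and vanishes on $\Gamma$. As in Lemma~\ref{l:optimal}(i), $d(Y)\ge cM^{-1/n}$ with probability at least $1/2$. Hence $|\Eb v(Y)|\ge cM^{-2/n}$.

(c) Let $\mu$ have the density proportional to $\exp(-\ln^2(1+|y|^2))$. Its score is bounded and all its moments are finite, so Lemma~\ref{l:optimal} applies with every large $k$. Since $\Delta\to0$ and the support is unbounded, $\varrho\to\infty$ as $M\to\infty$. Both $\ln\Pb(|Y|\ge\varrho/3)$ and $\ln\Pb(Y_1\ge\varrho+1)$ are asymptotic to $-4\ln^2\varrho$. By parts (i) and (iv) of the lemma, for every $\varepsilon>0$ and all large $M$,
\[
\Pb(Y_1\ge\varrho+1)\ge\Delta^{n+p+s\varepsilon}.
\]
The convex $1$-Lipschitz function $v(y)=(y_1-\varrho)_+$ vanishes on $\Gamma$, and
\[
\|v(Y)\|_s\ge\Pb(Y_1\ge\varrho+1)^{1/s}\ge\Delta^{(n+p)/s+\varepsilon}.\qedhere
\]
\end{proof}

\end{document}
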